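# A coupling proof of the tight continuity bound for conditional Shannon entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Alhejji and Smith showed that if two probability measures on a finite set $\mathcal X\times\mathcal Y$ are within total variation distance $\epsilon\le 1-1/|\mathcal X|$, then their conditional entropies $H(X|Y)$ differ by at most $\epsilon\log(|\mathcal X|-1)+h(\epsilon)$, and that this is tight. We prove the theorem by coupling the two measures and resampling one variable when the coupled pairs disagree. The chain rule then reduces the statement to the one-line estimate behind Fano's inequality. The reduction holds unchanged for countable alphabets. There it gives a tight one-sided bound when $X$ is a non-negative integer with mean at most $\mu$ and $0<\epsilon\le\mu/(\mu+1)$.

## 1. Introduction

The conditional entropy $H(X|Y)$, or equivocation, is the optimal rate for compressing a source $X$ when the decoder holds side information $Y$. The joint distribution of the two is seldom known exactly, so one needs to know how much a modeling error can move this rate. Because the side information can be very large, a useful estimate should not depend on the size of its alphabet.

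The best such estimate in terms of total variation distance is due to Alhejji and Smith [2]. It is the main result of Chapter 3 of Alhejji's thesis [1], and the first of the contributions listed there. We give a simpler proof of it at full strength (Thm. 3.1). The independent chapters of [1] on spin alignment and erasure simulation are not treated here.

The proof rests on one observation. Suppose the distributions of $(X,Y)$ and $(X',Y')$ are $\epsilon$-close. Then there is a guess $Z$ for $X$ that is wrong with probability at most $\epsilon$ and that, given $Y$, carries at most $H(X'|Y')$ bits of information about $X$. What remains of $H(X|Y)$ is at most the entropy of the error $X-Z$.

Sec. 2 reviews earlier proofs and compares them with ours. Sec. 3 fixes notation and states the theorem, and Sec. 4 proves it. Sec. 5 applies the same argument to countable alphabets, and Sec. 6 discusses its scope.

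## 2. Motivation and history

Without conditioning, the bound has a well-known probabilistic proof, given by Zhang [4] and developed by Sason [5]. One couples $X$ and $X'$ so that they differ as rarely as possible, notes that
$$
H(X)\le H(X')+H(X|X'),\tag{2.1}
$$
and applies Fano's inequality to the last term. This argument does not carry over directly when there is a conditioning variable that may also change (see Example 4.1).

For conditional entropies, Alicki and Fannes [6] and Winter [7] obtained bounds that are independent of the conditioning system but not tight. The tight classical bound was proved in [1, 2] by sorting the entries of both measures in each block $Y=y$, transferring probability within the blocks according to a case analysis, and averaging over the blocks. Wilde [8] extended the result to quantum-classical states and to countable conditioning alphabets. Jabbour and Datta [9] adapted the method to Arimoto–Rényi entropies.

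The simplest earlier proof known to us is that of Berta, Costa Rico, Kossmann, Lami and Zeiss [3, App. A], who also settled the quantum case. To compare measures $p$ and $q$, they remove zero probabilities by continuity and introduce the measure
$$
R(x,y)=(1-\epsilon)\,q(x,y)+\epsilon\,\frac{q(y)-q(x,y)}{|\mathcal X|-1}.
$$
They expand the difference of equivocations into a linear term and three relative entropies. These are estimated using data processing, duality for total variation, and three pointwise bounds on $R$. The coefficients of $R$ are tuned so that the estimates add up to the tight bound.

The proof below needs no tuned comparison measure, no pointwise bounds and no limiting argument. Its auxiliary variable $Z$ is defined without reference to the bound being proved. The alphabet size enters the estimates only at the end, where $|\mathcal X|-1$ counts the ways a guess can be wrong. The conditional theorem thus follows from the same tools as the unconditional one, with one added chain of inequalities.

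Our first and last steps, maximal coupling and Fano's estimate, are those of [4, 5], and we prove both in place. Channels that either keep their input or replace it with a fresh sample are familiar from rate-distortion theory for Hamming distortion [10]. What we add is the use of such a channel to absorb a change in the conditioning variable (Sec. 4.2).

## 3. Mathematical preliminaries

Let $\mathcal X=\{1,\dots,d\}$ with $d\ge2$, and let $\mathcal Y$ be a finite set. Logarithms are in base 2, and $h(t)=-t\log t-(1-t)\log(1-t)$ with $0\log0=0$. For probability measures $p,q$ on $\mathcal X\times\mathcal Y$, we write
$$
\mathrm{TV}(p,q)=\frac12\sum_{x,y}|p(x,y)-q(x,y)|=1-\sum_{x,y}\min\{p(x,y),q(x,y)\}.
$$

We use the following textbook facts [11, Ch. 2]. A variable with $k$ possible values has entropy at most $\log k$. Conditional entropy and conditional mutual information are non-negative, and they satisfy the chain rules
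$$
H(A|C)=I(A;B|C)+H(A|BC),\tag{3.1}
$$
$$
I(AD;B|C)=I(D;B|C)+I(A;B|CD).\tag{3.2}
$$
Conditioning on a variable means averaging over its values, and values of probability zero contribute nothing.

**Theorem 3.1** (Alhejji–Smith). *Let $0\le\epsilon\le1-\frac1d$. Let $(X,Y)\sim p$ and $(X',Y')\sim q$ take values in $\mathcal X\times\mathcal Y$, with $\mathrm{TV}(p,q)\le\epsilon$. Then*
$$
|H(X|Y)-H(X'|Y')|\le\epsilon\log(d-1)+h(\epsilon).\tag{3.3}
$$
*For each such $\epsilon$, some pair of measures at distance exactly $\epsilon$ attains equality.*

At $\epsilon=1-\frac1d$, the right-hand side equals $\log d$. Both equivocations lie in $[0,\log d]$, so $\log d$ is also the optimal bound for every larger $\epsilon$.

## 4. Proof of the continuity bound

We look for a conditional version of Eq. (2.1). The obvious candidate, $H(X|Y)\le H(X'|Y')+H(X|X')$ under a maximal coupling, is false.

**Example 4.1.** For $0<\epsilon\le\frac12$, let $p(1,1)=q(1,1)=1-\epsilon$ and $p(2,1)=q(2,2)=\epsilon$. If the coupled pairs agree with probability $1-\epsilon$, then $X=X'$ always, and so $H(X|X')=0$. However, $H(X|Y)=h(\epsilon)$ and $H(X'|Y')=0$.

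The remedy is to replace $X'$ in the last term by another guess for $X$. The proof has three steps.

### 4.1 Coupling

Put $\delta=\mathrm{TV}(p,q)$ and $m=\min\{p,q\}$. Let $E$ be a random bit with $\Pr(E=1)=\delta$. If $E=0$, draw a single pair from $m/(1-\delta)$ and use it as both $(X,Y)$ and $(X',Y')$. If $E=1$, draw the two pairs independently from $(p-m)/\delta$ and $(q-m)/\delta$. Then $(X,Y)\sim p$ and $(X',Y')\sim q$.

### 4.2 Resampling

Let $r_y$ be the distribution of $X$ given $Y=y$ and $E=0$, chosen arbitrarily if that event has probability zero. Define
$$
Z=\begin{cases}X&\text{if }E=0,\\ \text{a fresh sample from }r_Y&\text{if }E=1.\end{cases}
$$
Given $Y=y$, the variable $Z$ has distribution $r_y$ whichever value $E$ takes. Hence $I(E;Z|Y)=0$, and
$$
I(X;Z|Y)\le I(XE;Z|Y)=I(X;Z|YE)\le H(X'|Y'E)\le H(X'|Y').\tag{4.1}
$$
The first two relations follow from Eq. (3.2), and the last from Eq. (3.1). For the third, compare the two sides at each value of $E$:

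- Given $E=0$, we have $Z=X=X'$ and $Y=Y'$, so both sides equal $H(X'|Y',E=0)$.
- Given $E=1$, the variables $X$ and $Z$ are independent conditional on $Y$, so the left side is zero.

Since $H(X|Y)=I(X;Z|Y)+H(X|YZ)$, we have shown that
$$
H(X|Y)\le H(X'|Y')+H(X|Z),\qquad \Pr(Z\ne X)\le\mathrm{TV}(p,q).\tag{4.2}
$$

### 4.3 Estimating

What remains is Fano's estimate. Let $N=X-Z \bmod d$ and $t=\Pr(N\neq0)\le\epsilon$. Then
$$
H(X|Z)=H(N|Z)\le H(N)=h(t)+t\,H(N\,|\,N\ne0)\le h(t)+t\log(d-1).
$$
The right-hand side has derivative $\log\frac{(d-1)(1-t)}{t}$, so it increases on $[0,1-\frac1d]$, and we may replace $t$ by $\epsilon$. Together with Eq. (4.2), this bounds $H(X|Y)-H(X'|Y')$. Exchanging $p$ and $q$ gives Eq. (3.3).

For tightness we use the standard example, as in [2]. Let $Y$ and $Y'$ equal the same constant, and let $X'=1$. Let $X$ equal $1$ with probability $1-\epsilon$ and be uniform on $\{2,\dots,d\}$ otherwise. The distance is $\epsilon$, while $H(X'|Y')=0$ and $H(X|Y)=h(\epsilon)+\epsilon\log(d-1)$. This proves Thm. 3.1. $\square$

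## 5. Observations about countable alphabets

For countable alphabets, define conditional entropy as an average of entropies and conditional mutual information as an average of relative entropies. Both take values in $[0,\infty]$, and Eqs. (3.1) and (3.2) still hold. Secs. 4.1 and 4.2 never subtract entropies or use finiteness, so they also prove the following.

**Proposition 5.1.** *Let $\mathcal X$ and $\mathcal Y$ be countable, and let $(X,Y)\sim p$ and $(X',Y')\sim q$ take values in $\mathcal X\times\mathcal Y$. There is an $\mathcal X$-valued variable $Z$, jointly distributed with $(X,Y)$, that satisfies Eq. (4.2).*

Consequently, any bound on $H(X|Z)$ that assumes only $\Pr(Z\ne X)\le\epsilon$ and a constraint on the distribution of $X$ gives a one-sided continuity bound for equivocation.

We illustrate this with a constraint on the mean. Becker, Datta and Jabbour [12] found the corresponding Fano inequality and the tight bound without conditioning. Shirokov [13] treated equivocation under this constraint by the Alicki–Fannes–Winter method. The corollary shows that the bound of [12] survives conditioning. We include a proof of the Fano inequality in the form we need.

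**Corollary 5.2.** *Let $\mathcal X=\{0,1,2,\dots\}$ and let $\mathcal Y$ be countable. Let $\mu>0$ and $0<\epsilon\le\frac{\mu}{\mu+1}$. If $(X,Y)\sim p$ and $(X',Y')\sim q$ satisfy $\mathbb E X\le\mu$ and $\mathrm{TV}(p,q)\le\epsilon$, then*
$$
H(X|Y)\le H(X'|Y')+h(\epsilon)+\mu\,h(\epsilon/\mu).
$$
*Equality is attained for each such $\mu$ and $\epsilon$.*

*Proof.* Take $Z$ from Prop. 5.1. For each value $z$, list the possible values of $X$ in non-increasing order of their probability given $Z=z$. Let $N\in\{0,1,2,\dots\}$ be the position of $X$ in the list for $Z$. Then $H(X|Z)=H(N|Z)\le H(N)$.

The first $k$ entries of a list carry at least as much conditional probability as any other $k$ values. Comparing with $\{z\}$ gives $\Pr(N\ne0)\le\Pr(X\ne Z)\le\epsilon$. Comparing with $\{0,\dots,k-1\}$ gives $\Pr(N\ge k)\le\Pr(X\ge k)$ for all $k$, and so $\mathbb EN\le\mu$.

Put $s=\epsilon/\mu\in(0,1)$, and define a probability measure by $w(0)=1-\epsilon$ and $w(k)=\epsilon s(1-s)^{k-1}$ for $k\ge1$. It has mass $\epsilon$ away from zero, mean $\mu$, and entropy $H(w)=h(\epsilon)+\mu h(s)$. Moreover,
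$$
-\log w(k)=\log\frac1{1-\epsilon}+\mathbf 1_{k\ne0}\,\log\frac{(1-\epsilon)(1-s)}{\epsilon s}+k\log\frac1{1-s}.
$$
The hypothesis on $\epsilon$ says that $\epsilon+s\le1$, so the coefficients of $\mathbf 1_{k\neq0}$ and $k$ are non-negative. Gibbs' inequality and the two constraints on $N$ now give
$$
H(N)\le\mathbb E[-\log w(N)]\le H(w).
$$
The bound follows from Eq. (4.2). Equality holds when $X\sim w$, $X'=0$, and $Y$ and $Y'$ equal the same constant. $\square$

## 6. Concluding remarks

Fano's inequality, for error probabilities up to $1-\frac1d$, is the special case of Thm. 3.1 that compares $(X,Z)$ with $(Z,Z)$. Eq. (4.2) shows that the general case reduces to this one. This explains why the tight bound is the same with and without conditioning, and why the size of $\mathcal Y$ plays no role.

Our argument is classical. It relies on a common part $\min\{p,q\}$ of mass $1-\mathrm{TV}(p,q)$, whereas two distinct pure quantum states, however close, dominate no common nonzero positive semi-definite operator. It therefore does not replace the method of [3] for general quantum states. Those authors suggest looking for a formulation in terms of quantum couplings, and Eq. (4.2) is a natural classical statement for such a formulation to extend.
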